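\documentclass[11pt,letterpaper,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xor}{\oplus}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lp}{\mathsf{p}}
\newcommand{\lqq}{\mathsf{q}}
\newcommand{\lr}{\mathsf{r}}

\begin{document}

\title{Decision Diagrams Beyond Shannon And Davio: \\
A Classification Of All Pointwise Boolean Combinators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision diagram rests on a combinator, such as Shannon's or Davio's, that assembles a Boolean function from functions of fewer variables.
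We classify all Boolean combinators that consume a fixed number $k$ of variables, act pointwise on the remaining ones, and decompose each function in exactly one way.
For $k \geq 2$ most of them are nonlinear, and rank lower bounds fail.
For a common variable order, we prove that two combinators either give the same sizes up to a factor $2$, or are exponentially incomparable.
Up to this equivalence, Shannon's is the only combinator for which conjunction does not blow up exponentially.
We give similar dichotomies for negation, exclusive or, and model counting.
We also show that the relation $xy=z$ on integers has exponential size in every variable order, even if each node chooses its own combinator.
Finally, testing whether an ROBDD and a diagram for one particular nonlinear combinator represent the same function is coNP-complete.
Unless $\mathrm{P}=\mathrm{NP}$, no data structure with a polynomial-time equivalence test can therefore import the diagrams of all combinators in polynomial time.
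\end{abstract}

\section*{Introduction}
Reduced Ordered Binary Decision Diagrams (ROBDD) owe their success to two facts: they are canonical, and logical connectives are computed on them in polynomial time~\cite{Bryant}.
They are built on the Shannon decomposition.
Using the Davio decomposition instead gives another canonical structure~\cite{Kebschull}, which can be exponentially smaller or exponentially larger, and on which one conjunction may cause an exponential blow-up~\cite{BDW}.
Becker and Drechsler~\cite{BD} asked how many decomposition types are needed.
They found three when one variable is consumed at a time.

Thibault and Ghorbal~\cite{TG} separate the decomposition type, which they call the \emph{combinator}, from the reduction rules.
They enumerate a natural class of rules and show that the best model in this class saves at most a linear factor.
They then propose to make the combinator a parameter, as a step towards a universal structure that accepts more complex combinators.
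This raises three questions.
Is some combinator more expressive than Shannon's?
Which combinators keep the usual operations tractable?
Can one data structure hold them all?

We answer these questions for all pointwise Boolean combinators on $k$ variables, that is, all bijective recodings of the $2^k$ cofactors of a function.
For $k=1$ every such recoding is affine, because all $24$ permutations of $\B^2$ are.
This coincidence is why linear algebra suffices for the classical types.
For $k \geq 2$ most recodings are not affine, and for each of these every Boolean circuit is a cofactor of a diagram of polynomial size (Proposition~\ref{prop:universal}).
Hence the usual method, which fixes some variables and then bounds a rank, is not available.
We replace it by an argument that fixes only the last variables and exploits the injectivity of the recoding.

Our contributions are the following.
(I) A lower bound that holds for all combinators at once, with an application to multiplication (Section~\ref{sec:nonaffine}).
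(II) A complete comparison of sizes: no combinator improves on another by more than a factor $2$ without being exponentially worse on some functions (Section~\ref{sec:size}).
The three types for $k=1$ become $871\,762\,348\,800$ pairwise incomparable types for $k=2$.
(III) A determination of the combinators that support conjunction, exclusive or, negation and counting (Section~\ref{sec:ops}).
Only Shannon's supports conjunction, but some nonlinear ones support counting.
(IV) A proof that the universal structure does not exist unless $\mathrm{P}=\mathrm{NP}$, if translating into it and testing equivalence must take polynomial time (Section~\ref{sec:generic}).

\begin{remark}
Except in Theorem~\ref{thm:mult}, the variable order is fixed and is the same for all diagrams being compared.
We do not cover word-level decompositions, nor combinators that depend on variables other than the $k$ they consume, such as chained biconditional expansions.
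\end{remark}

\section{Preliminaries}\label{sec:prelim}
We fix $k \geq 1$ and read the variables in \emph{blocks} of $k$.
Let $X=\B^k$, $m=2^k$ and $J=\{1,\dotsc,m\}$.
The set of functions $X^n \to \B$ is denoted by $\F_n$, and $n$ is their \emph{arity}.
The \emph{cofactors} of $f$ at depth $i$ are the functions $f(u,\cdot)$ for $u \in X^i$.
The \emph{width} of $f$ is the largest number of distinct cofactors at one depth.
We write $[P]$ for the truth value of $P$ and $\abs{z}$ for the Hamming weight of a vector $z$.
Linear algebra is over the field with two elements.
Implicit constants may depend on $k$.

\subsection{Combinators and Their Graphs}
\begin{definition}[Combinator]
A \emph{combinator} is a bijection $\sigma: \B^J \to \B^X$.
Its coordinates $\sigma_a$, $a \in X$, are its \emph{gates}.
The coordinates $\rho_j$, $j \in J$, of $\sigma^{-1}$ are its \emph{tests}.
It maps $g_1,\dotsc,g_m \in \F_n$ to the element of $\F_{n+1}$ given by
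\[
\sigma\langle g_1,\dotsc,g_m\rangle : (a,x) \mapsto \sigma_a(g_1(x),\dotsc,g_m(x)) \enspace .
\]
\end{definition}
For any $\rho:\B^X\to\B$ and $f \in \F_{n+1}$, let $\partial_\rho f: x \mapsto \rho(f(\cdot,x))$.
Then $f=\sigma\langle g_1,\dotsc,g_m\rangle$ holds for exactly one tuple, namely $g_j=\partial_{\rho_j}f$.
These functions are the \emph{children} of $f$.
Iterating along a word $\pi$ over $J$ gives the \emph{descendant} $\partial_\pi f$.
We write $R_\sigma$ for the set of tests and $\pm R_\sigma$ for the set of tests and their negations.
Since $\sigma$ is a bijection, gates and tests are balanced (they take the value $1$ on half of their inputs), and no two tests are equal or complementary.

\begin{definition}[Graphs]
A \emph{$\sigma$-graph} is a rooted layered graph whose last layer consists of constants, and in which every other node has $m$ ordered edges to the next layer.
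A node whose edges lead to $g_1,\dotsc,g_m$ denotes $\sigma\langle g_1,\dotsc,g_m\rangle$.
In a \emph{mixed graph}, each node carries its own combinator.
\end{definition}
Merging identical nodes bottom-up turns a $\sigma$-graph for $f$ into a canonical one, whose nodes are the distinct descendants of $f$, including $f$.
Their number is denoted by $N_\sigma(f)$.
We ignore reduction rules that abbreviate chains of nodes with a single non-constant child, as they change sizes by a factor $O(n)$ only.
A family $f_n$, defined for infinitely many $n$ and of arity $\Theta(n)$, is \emph{small} for $\sigma$ if $N_\sigma(f_n)=n^{O(1)}$, and \emph{large} if $N_\sigma(f_n)=2^{\Omega(n)}$.

\begin{definition}[Classes of Combinators]
A combinator $\sigma$ is
\begin{itemize}
\item of \emph{Shannon type} if every test is a literal $z_a$ or $\lnot z_a$;
\item \emph{affine} (resp.\ \emph{linear}) if it is an affine (resp.\ linear) map;
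\item \emph{self-dual} if $z \mapsto \rho(\lnot z)$ belongs to $\pm R_\sigma$ for every test $\rho$;
\item \emph{conservative} if there is $e \in \B^J$ such that $\abs{\sigma(y)}=\abs{y \xor e}$ for all $y$.
\end{itemize}
Two combinators $\sigma$ and $\tau$ are \emph{equivalent} if $R_\sigma=R_\tau$, or if they are self-dual and $\pm R_\sigma=\pm R_\tau$.
\end{definition}
An affine combinator is self-dual, and so is equivalent to a linear one.
A combinator of Shannon type is conservative, and is equivalent to the usual one, whose children are the cofactors.
A non-affine combinator has both a non-affine gate and a non-affine test.

\begin{lemma}\label{lem:two}
If $\sigma$ and $\tau$ are equivalent, then $N_\tau(f) \leq 2N_\sigma(f)$.
If $\sigma$ is self-dual, then $N_\sigma(\lnot f) \leq 2N_\sigma(f)$.
\end{lemma}
\begin{proof}
Equal sets of tests give equal sets of descendants.
If $\sigma$ is self-dual and $\rho \in \pm R_\sigma$, then $\partial_\rho g$ and $\partial_\rho \lnot g$ are $\sigma$-children of $g$ up to negation.
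The $\sigma$-descendants of $f$ and their negations thus form a set closed under all these $\partial_\rho$.
\end{proof}

The \emph{dual} of $\sigma$ is $\bar\sigma: y \mapsto \lnot\sigma(\lnot y)$.
Its tests are the functions $z\mapsto\lnot\rho_j(\lnot z)$, hence
\begin{equation}\label{eq:dual}
N_\sigma(\lnot f)=N_{\bar\sigma}(f) \enspace .
\end{equation}

\begin{example}[Running Example]\label{ex:run}
For $k=1$, the Shannon, positive Davio and negative Davio combinators have the tests $\{z_0,z_1\}$, $\{z_0,z_0\xor z_1\}$ and $\{z_1,z_0\xor z_1\}$.
For $k=2$, the \emph{Toffoli combinator} is
\[
\theta(y_1,y_2,y_3,y_4)=(y_1,\ y_2,\ y_3,\ y_4 \xor y_1y_2y_3) \enspace .
\]
The \emph{Fredkin combinator} exchanges $y_2$ and $y_3$ when $y_1=1$.
Neither is affine, and the second is conservative.
\end{example}

\subsection{Arrays}
A function $f \in \F_{d+n}$ is given by the \emph{array} $Z=(f(u,\cdot))_{u \in X^d}$ of its cofactors at depth $d$.
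Its descendants at depth $d$ form an array $T_\sigma Z=(\partial_\pi f)_{\pi \in J^d}$.
The map $T_\sigma$ acts pointwise, through a bijection $\B^{X^d} \to \B^{J^d}$, so the array $T_\sigma Z$ can be prescribed freely.
If $Z^a=(Z_{ua})_u$ is the subarray with last letter $a$, then
\begin{equation}\label{eq:rec}
(T_\sigma Z)_{\pi j}=\rho_j\bigl( ((T_\sigma Z^a)_\pi)_{a \in X}\bigr) \enspace .
\end{equation}
For a linear $\sigma$, the map $T_\sigma$ is a tensor power of $\sigma^{-1}$.
Using a complete tree for the first $d$ layers gives
\begin{equation}\label{eq:top}
N_\sigma(f) \leq m^d + \sum_{\pi \in J^d} N_\sigma((T_\sigma Z)_\pi) \enspace .
\end{equation}

For a Boolean function $\gamma$, let $\gamma^{(d)}$ be the function computed by the complete tree of depth $d$ with $\gamma$ at every node and distinct variables at the leaves.
By~\eqref{eq:rec}, the entry of $T_\sigma Z$ at $jj\cdots j$ is $\rho_j^{(d)}(Z)$.
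A function $\B^2\to\B$ is a \emph{proper connective} if it depends on both arguments.
Up to negating its inputs and output, it is then $\land$ or $\xor$.

\begin{lemma}\label{lem:gates}
Let $\gamma$ be a Boolean function.
\begin{enumerate}
\item[(a)] If $\gamma$ depends on at least two variables, then fixing all but two of its variables suitably gives a proper connective. If $\gamma$ is not affine, this connective can be chosen non-affine.
\item[(b)] If $\gamma$ is balanced and not affine, then for some $c\geq 1$ both $s \land t$ and $s \lor t$ are obtained from $\gamma^{(c)}$ by replacing each variable by one of $s,t,0,1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The affine case is clear.
Otherwise, in the algebraic normal form of $\gamma$, take a monomial that is minimal among those of degree at least $2$.
Keep two of its variables, set its other variables to $1$, and set the rest to $0$.

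(b) The function $\delta=\gamma^{(2)}$ is balanced.
Some restriction of $\gamma$ is a literal.
It follows that $\delta$ is not affine and that some restriction of $\delta$ is a positive literal.
By Post's classification~\cite{Post}, a clone that contains both constants either contains $\land$ and $\lor$, or consists of affine functions only, or of conjunctions and constants only, or of disjunctions and constants only.
A balanced conjunction or disjunction is a single variable.
Hence $\land$ and $\lor$ are computed by formulas over $\delta$ and the constants.
Any leaf can be pushed one level down, since $s$, $t$, $0$ and $1$ are restrictions of $\delta$.
Both formulas can thus be made complete trees of the same depth.
\end{proof}

\subsection{Functions That Are Small For Every Combinator}
We define \emph{tree functions} by induction.
Every function of arity $1$ is a tree function.
If $g,g' \in \F_n$ are tree functions and $\gamma:\B^2\to\B$ is arbitrary, then $(x,x') \mapsto \gamma(g(x),g'(x'))$ is a tree function of arity $2n$.

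\begin{lemma}\label{lem:small}
Let $\sigma$ be any combinator and $f \in \F_n$.
\begin{enumerate}
\item[(a)] If $f$ has width $w$, then $N_\sigma(f) \leq (n+1)2^{2^w}$. For fixed $w$, a $\sigma$-graph for $f$ is computed in polynomial time from its ROBDD.
\item[(b)] If $f$ is a tree function, then $N_\sigma(f) \leq (m+1)n^9$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A descendant at depth $i$ is a Boolean combination of the cofactors at depth $i$.
The children of such a combination are explicit combinations of the cofactors at depth $i+1$.

(b) Let $Q(f) \geq N_\sigma(f)$ be the number of distinct quadruples $(\partial_\pi 0,\partial_\pi 1,\partial_\pi f,\partial_\pi \lnot f)$ as $\pi$ varies.
In arity $1$ we have $Q(f) \leq m+1$.
Let $f(x,x')=\gamma(g(x),g'(x'))$.
For fixed $x'$, each of $0,1,f,\lnot f$ becomes one of $0,1,g,\lnot g$.
So if $\pi$ is no longer than $x$, the quadruple of $f$ at $\pi$ is determined by that of $g$ at $\pi$.
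Otherwise write $\pi=\pi_1\pi_2$ with $\pi_1$ as long as $x$.
Each member of the quadruple at $\pi_1$ is one of $0,1,g',\lnot g'$.
The quadruple at $\pi$ is determined by one of these $4^4$ possibilities and by the quadruple of $g'$ at $\pi_2$.
Therefore $Q(f) \leq Q(g)+256\,Q(g')$, and we conclude because $257 \leq 2^9$.
\end{proof}

\section{Non-Affine Combinators}\label{sec:nonaffine}

\subsection{Circuits As Cofactors}
If $\tau$ is linear, the cofactors of $f$ at any depth are linear combinations of its descendants at that depth.
Thus $N_\tau(f)$ is at least the rank of these cofactors.
This \emph{rank bound} fails badly for every non-affine combinator.

\begin{proposition}\label{prop:universal}
Let $\sigma$ have a non-affine gate $\sigma_a$.
From a circuit of depth $h\geq 1$ with binary gates computing $C \in \F_n$, one can build in polynomial time a $\sigma$-graph for a function $f \in \F_{d+n}$, with $d=O(h)$, such that $f(a,\dotsc,a,x)=C(x)$.
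\end{proposition}
\begin{proof}
Rewrite the circuit as a layered circuit of $\land$ and $\lor$ gates over literals.
By Lemma~\ref{lem:gates}(b), replace each gate by $c$ layers of gates $\sigma_a$, some of whose inputs are constants.
Read each of the new gates as a node of a $\sigma$-graph, and use the graphs of Lemma~\ref{lem:small}(a) for literals and constants.
By induction on the layers, when all new blocks are set to $a$, each node takes the value of its gate.
\end{proof}

\subsection{A Lower Bound For Mixed Graphs}
The next lemma takes the place of the rank bound.
Its hypothesis concerns \emph{all} values of the first $d$ blocks, which by Proposition~\ref{prop:universal} cannot be avoided.

\begin{lemma}[Isolation]\label{lem:iso}
Let $f\in\F_{d+n}$, $b \in \B$ and $V \subseteq X^d$.
Suppose that for each $v \in V$ there is $x_v\in X^n$ such that $f(u,x_v)=b \xor [u=v]$ for all $u \in X^d$.
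Then every mixed graph for $f$ has at least $\frac12\abs{V}^{1/k}$ nodes at depth $d$.
\end{lemma}
\begin{proof}
Write $v_{>i}$ for $v$ without its first $i$ blocks.
Let $g_\pi$ be the function denoted by the node reached along a word $\pi$ of length $i \leq d$.
We first define $b_\pi \in \B$ and $V_\pi \subseteq V$ such that
\[
g_\pi(u,x_v)=b_\pi \xor [v \in V_\pi \text{ and } u=v_{>i}] \qquad (u \in X^{d-i},\ v \in V) \enspace .
\]
At the root take $b$ and $V$.
Let $\rho_1,\dotsc,\rho_m$ be the tests at the node reached along $\pi$, and let $z\in\B^X$ have all its coordinates equal to $b_\pi$.
The vector $g_\pi(\cdot,u',x_v)$ equals $z$, except when $v \in V_\pi$ and $u'=v_{>i+1}$, in which case its coordinate $v_{i+1}$ is flipped.
Let $H_j$ be the set of those $a \in X$ such that flipping coordinate $a$ of $z$ changes $\rho_j(z)$.
We may then take
\[
b_{\pi j}=\rho_j(z), \qquad V_{\pi j}=\{v \in V_\pi : v_{i+1} \in H_j\} \enspace .
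\]
The tests are jointly injective.
Hence every $a\in X$ lies in some $H_j$, and for $a \neq a'$ some $H_j$ contains exactly one of $a$ and $a'$.

We now prove the following by downward induction on $i$.
\emph{If $W \subseteq V_\pi$, and $v_{>i}$ takes $s$ values for $v\in W$, then at least $s^{1/k}$ distinct sets $V_{\pi'}$ meet $W$, where $\pi'$ ranges over the extensions of $\pi$ of length $d$.}
For $i=d$ we have $s \leq 1$, and this is clear.

For $i<d$, let $W_a=\{v \in W : v_{i+1}=a\}$, and let $s_a$ be the number of values of $v_{>i+1}$ on $W_a$.
Then $s=\sum_a s_a$.
Let $a \neq a'$ carry the two largest of these numbers.
Exchanging their names if needed, choose $j$ with $a \in H_j$ and $a' \notin H_j$, and choose $j'$ with $a' \in H_{j'}$.
By induction, at least $s_a^{1/k}$ sets below $\pi j$ meet $W_a$, and at least $s_{a'}^{1/k}$ sets below $\pi j'$ meet $W_{a'}$.
The former are contained in $V_{\pi j}$, which is disjoint from $W_{a'}$, so they differ from the latter.
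If $p \geq q$ are the two numbers $s_a$ and $s_{a'}$, the binomial formula gives
\[
(p^{1/k}+q^{1/k})^k \geq p+(2^k-1)q \geq s \enspace .
\]
This completes the induction.

With $W=V$ at the root, we obtain at least $\abs{V}^{1/k}$ distinct sets $V_{\pi'}$.
The function $g_{\pi'}$ determines $V_{\pi'}$ up to complement in $V$, and the bound follows.
\end{proof}

\begin{example}\label{ex:eq}
For $x,x' \in X^n$, the lemma applies to $[x=x']$ and to $[x \neq x']$ with $V=X^n$, and gives $2^{n-1}$ nodes.
Now let $\sigma^{-1}$ map $0$ to $0$, and the unit vector at $a$ to $(1,a,0,\dotsc,0)$.
A nonzero descendant of $[x=x']$ at depth $n$ is then a product of at most one bit from each block of $x'$.
There are $(k+1)^n$ such products, whereas the rank is $2^{kn}$.
The exponent $1/k$ of Lemma~\ref{lem:iso} is thus optimal up to a factor $\log_2(k+1)$.
\end{example}

\begin{theorem}[Multiplication]\label{thm:mult}
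Fix $k$ and let $n$ be a multiple of $k$.
Let $x,y$ be $n$-bit natural numbers and $z$ a $2n$-bit natural number.
For every order of the $4n$ variables, every mixed graph for $[xy=z]$ has at least $2^{n/(4k)-o(n)}$ nodes.
\end{theorem}
\begin{proof}
Let $d=\lfloor n/(2k)\rfloor$, and let $P$ be the set of the first $t=kd$ variables.
Call a solution of $xy=z$ \emph{isolated} if no other solution agrees with it outside $P$.
Lemma~\ref{lem:iso} applies to the set $V$ of restrictions to $P$ of the isolated solutions.
It suffices to show $\abs{V} \geq 2^{t/2-o(n)}$.

Choose $(x,y)$ uniformly.
Another solution that agrees with $(x,y,xy)$ outside $P$ has the form $(x+\alpha,y+\beta,xy+\gamma)$.
Here $(\alpha,\beta) \neq (0,0)$, and $(\alpha,\beta,\gamma)$ lies in a fixed set of at most $3^t$ triples.
For each triple, the equation $\alpha y+\beta x+\alpha\beta=\gamma$ holds with probability at most $2^{-n}$.
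Since $3^{n/2}2^{-n}=o(1)$, the solution is isolated with probability $1-o(1)$.

It remains to see that each valuation of $P$ has probability at most $2^{-t/2+o(n)}$.
This is clear if at least $t/2$ variables of $P$ belong to $x$ or $y$.
Otherwise the valuation is compatible with at most $2^{2n-t/2}$ values of $z$.
A nonzero value has $2^{o(n)}$ factorizations by the divisor bound, and $z=0$ has probability less than $2^{1-n}$.
\end{proof}

\section{Compression Factors}\label{sec:size}
We build hard instances for non-affine and for linear combinators in turn, and then compare arbitrary combinators.

\subsection{Hard Instances}
\begin{proposition}\label{prop:pair}
Let $\tau$ be a non-affine combinator and $\omega$ a proper connective.
There are families $f,g$ such that $f,\lnot f,g,\lnot g$ are small for \emph{every} combinator, while $\omega(f,g)$ is large for $\tau$.
\end{proposition}
\begin{proof}
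Negated inputs of $\omega$ are handled by negating $f$ or $g$.
A negated output is handled by~\eqref{eq:dual}, as $\bar\tau$ is not affine either.
Two cases remain.

{\bf Case 1.} Suppose $\omega=\land$.
Let $\rho$ be a non-affine test of $\tau$.
By Lemma~\ref{lem:gates}(b), there is a map $\mu: X^c \to \{s,t,0,1\}$ with $\rho^{(c)}(\mu)=s \lor t$.
Let $n$ be a power of two.
List $nm$ formal symbols $\ell_{i,a}$, for $1\leq i \leq n$ and $a \in X$, by increasing $i$.
To each dyadic interval $I$ of $2^l$ symbols we attach an array $Z_I$ of depth $cl$.
For $l=0$ it is the symbol itself.
For $l>0$, let $I'$ and $I''$ be the halves of $I$.
The subarray of $Z_I$ whose last $c$ letters are $w$ is
\begin{itemize}
\item $Z_{I'}$ if $\mu(w)=s$, and $Z_{I''}$ if $\mu(w)=t$;
\item an array of constants on which $\rho^{(c(l-1))}$ takes the value $\mu(w)$, otherwise.
\end{itemize}
By induction, $\rho^{(cl)}(Z_I)$ is the disjunction of the symbols of $I$.
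Let $Z$ be the array of the whole list.
Its depth is $d=O(\log n)$.

For $x,x' \in X^n$, let $f$ and $g$ be the functions in $\F_{d+2n}$ whose arrays are obtained from $Z$ by the substitutions
\[
\ell_{i,a}:=[x_i=a] \qquad\text{and}\qquad \ell_{i,a}:=[x'_i \neq a]
\]
respectively.
Applying $\partial_\rho$ to $f \land g$ a total of $d$ times gives
\[
\bigvee_{i,a}\ [x_i=a]\land[x'_i \neq a] \;=\; [x \neq x'] \enspace .
\]
By Example~\ref{ex:eq}, $N_\tau(f \land g) \geq 2^{n-1}$.

Now let $\sigma$ be any combinator.
By~\eqref{eq:rec}, the entry $(T_\sigma Z_I)_\pi$ is a Boolean function of just two entries, $(T_\sigma Z_{I'})_{\pi'}$ and $(T_\sigma Z_{I''})_{\pi'}$, where $\pi'$ is $\pi$ without its last $c$ letters.
So each entry of $T_\sigma Z$ is a complete binary formula that reads the symbols once each, in their listed order.
After either substitution, the subformula on the $m$ symbols with a given $i$ is a function of one block.
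Each entry is therefore a tree function of $(x,x')$, which ignores $x'$ or $x$.
By Lemma~\ref{lem:small}(b) and~\eqref{eq:top}, $f$ and $g$ are small for $\sigma$.
The arrays of $\lnot f$ and $\lnot g$ have the same recursive shape, so the argument applies to them too.

{\bf Case 2.} Suppose $\omega=\xor$, and let $\rho$ be as above.
By Lemma~\ref{lem:gates}(a), there are $z,p,q \in \B^X$ such that $\omega'(s,t)=\rho(z \xor sp \xor tq)$ is not affine.
Case 1 provides families $f',g'$ for $\omega'$.
Put $f(a,x)=z_a \xor p_af'(x)$ and $g(a,x)=q_ag'(x)$.
For any combinator, the children of $f,\lnot f,g,\lnot g$ are among $0,1,f',\lnot f',g',\lnot g'$, so these four families are small.
Moreover $\partial_\rho(f \xor g)=\omega'(f',g')$, which is large for $\tau$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\sigma$ and $\tau$ be linear combinators, and let $\lambda$ be a nonzero linear form on $\B^X$ that is not a test of $\sigma$.
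With $d=\lceil\log_2 n\rceil$, there is a family $f \in \F_{d+2n}$ that is small for $\sigma$ and satisfies $N_\tau(\partial_\lambda^{\,d} f) \geq 2^n$.
\end{lemma}
\begin{proof}
The map $T_\tau$ identifies $\F_{2n}$ with the Boolean functions on $J^{2n}$, and it turns descendants into cofactors.
For $1\leq i \leq n$, let $h_i$ be the preimage of $\pi \mapsto [\pi_i=1]\land[\pi_{n+i}=1]$.
The image of $h=h_1 \xor \dotsb \xor h_n$ is an inner product, with $2^n$ cofactors at depth $n$.
Hence $N_\tau(h) \geq 2^n$.
As $T_\tau$ is a tensor power, each $h_i$ is a product of functions of one block.
It has width at most $2$, so it is small for $\sigma$.

The tests of $\sigma$ form a basis, so $\lambda=\bigoplus_{j \in S}\rho_j$ with $\abs{S} \geq 2$.
By linearity, $\partial_\lambda^{\,d}f=\bigoplus_{\pi \in S^d}\partial_\pi f$.
Prescribe the $\sigma$-descendants of $f$ at depth $d$ to be $h_1,\dotsc,h_n$ at $n$ positions of $S^d$, and $0$ elsewhere.
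Then $\partial_\lambda^{\,d} f=h$, and $f$ is small for $\sigma$ by~\eqref{eq:top}.
\end{proof}

\subsection{Comparing Two Combinators}
\begin{theorem}[No Combinator Dominates Another]\label{thm:gap}
Let $\sigma$ and $\tau$ be combinators on $k$ variables.
If they are equivalent, then $N_\sigma$ and $N_\tau$ are within a factor $2$ of each other.
Otherwise some family is small for $\sigma$ and large for $\tau$, and some family is small for $\tau$ and large for $\sigma$.
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:two}.
For the second, by symmetry it suffices to find a family that is small for $\sigma$ and large for $\tau$.
We may replace any affine combinator by an equivalent linear one.

{\bf Case 1.} Both are linear.
Some test $\lambda$ of $\tau$ is not a test of $\sigma$.
The family of Lemma~\ref{lem:linear} works, since $\partial_\lambda^{\,d}f$ is a $\tau$-descendant of $f$.

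{\bf Case 2.} $\tau$ is linear and $\sigma$ is not affine.
Apply Proposition~\ref{prop:universal} to a circuit of depth $O(\log n)$ for $[x=x']$, where $x,x' \in X^n$.
The resulting family is small for $\sigma$.
Its cofactors at depth $d+n$ have rank $m^n$, so it is large for $\tau$.

{\bf Case 3.} $\tau$ is not affine, and some test $\rho$ of $\tau$ lies outside $\pm R_\sigma$.
Then $\rho \circ \sigma$ is neither a constant nor a literal.
By Lemma~\ref{lem:gates}(a), it restricts to a proper connective $\omega$.
Take $f,g$ from Proposition~\ref{prop:pair}.
Let $f^*$ have the $\sigma$-children $f$ and $g$ at the two free positions of the restriction, and the corresponding constants elsewhere.
Then $f^*$ is small for $\sigma$, and $\partial_\rho f^*=\omega(f,g)$ is large for $\tau$.

{\bf Case 4.} $\tau$ is not affine, and $R_\tau \subseteq \pm R_\sigma$.
Both $\pm R_\sigma$ and $\pm R_\tau$ have $2m$ elements, so they are equal.
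As the combinators are not equivalent, $R_\tau \neq R_\sigma$ and $\tau$ is not self-dual.
Thus $\tau$ has a test $\rho'$ that is the negation of a test of $\sigma$, and a test $\rho$ such that $z \mapsto \rho(\lnot z)$ lies outside $\pm R_\sigma$.
The construction of Case 3, applied to $y \mapsto \rho(\lnot\sigma(y))$, gives a family $f^*$ that is small for $\sigma$ and such that $\partial_\rho\lnot f^*$ is large for $\tau$.
Then $\sigma\langle f^*,\dotsc,f^*\rangle$ is small for $\sigma$, and $\partial_{\rho'}$ maps it to $\lnot f^*$.
\end{proof}

\begin{remark}
Any $c$ consecutive layers form one combinator on $ck$ variables, and grouping them changes sizes by at most a factor $m^c$.
On arities divisible by a common period, Theorem~\ref{thm:gap} therefore also compares combinators with different values of $k$, and periodic lists of combinators: their sizes are either within a constant factor or exponentially incomparable.
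\end{remark}

For $k=1$, the equivalence classes are the three types of Example~\ref{ex:run}.
They can also be counted for $k=2$.
A combinator $\sigma$ is self-dual exactly when the involution $\sigma^{-1}\circ\lnot\circ\sigma$, which has no fixed point, only permutes and negates coordinates.
There are $51$ such involutions of $\B^4$: $15$ move no coordinate and $36$ exchange two.
Each arises from $2^8\cdot 8!$ combinators.
A self-dual class has $2^4\cdot 4!$ members, and any other class has $4!$.
With $s=51\cdot 2^8\cdot 8!$, the number of classes is
\[
\frac{16!-s}{24}+\frac{s}{384}=871\,762\,348\,800 \enspace .
\]
Of these, $840$ are affine, one for each unordered basis of $\B^4$.

\section{Complexity of Common Operations}\label{sec:ops}
We say that an operation \emph{blows up} for $\sigma$ if it maps some families that are small for $\sigma$ to a family that is large for $\sigma$.
Table~\ref{tab:ops} summarizes this section.

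\begin{table}[ht]
\centering
\caption{\label{tab:ops}Tractable operations for each combinator.}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\bfseries Operation & \bfseries Polynomial if $\sigma$ is & \bfseries Otherwise \\
\hline
conjunction & of Shannon type & blows up \\
exclusive or & affine & blows up \\
fixing the first block & affine & blows up \\
negation & self-dual & blows up \\
\#SAT & conservative & \#P-hard \\
\hline
\end{tabular}
\end{table}

\subsection{Logical Connectives}
\begin{theorem}[Connectives]\label{thm:ops}
Let $\sigma$ be a combinator.
\begin{enumerate}
\item[(a)] If $\sigma$ is of Shannon type, then $N_\sigma(f \land g) \leq 8N_\sigma(f)N_\sigma(g)$. Otherwise conjunction blows up.
\item[(b)] If $\sigma$ is affine, then $N_\sigma(f \xor g) \leq 8N_\sigma(f)N_\sigma(g)$ and $N_\sigma(f(a,\cdot))=O(N_\sigma(f)^m)$ for all $a \in X$. Otherwise exclusive or blows up, and so does $f \mapsto f(a,\cdot)$ for some $a$.
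\item[(c)] If $\sigma$ is self-dual, then $N_\sigma(\lnot f) \leq 2N_\sigma(f)$. Otherwise negation blows up.
\end{enumerate}
\end{theorem}
\begin{proof}
For the usual Shannon combinator, $\partial_\pi(f \land g)=\partial_\pi f \land \partial_\pi g$.
For a linear combinator, $\partial_\pi(f \xor g)=\partial_\pi f \xor \partial_\pi g$, and $f(a,\cdot)$ is a sum of at most $m$ children of $f$.
Together with Lemma~\ref{lem:two}, this gives all the upper bounds.

Suppose that $\sigma$ is not affine.
By Proposition~\ref{prop:pair}, every proper connective blows up.
Some gate $\sigma_a$ restricts to a proper connective $\omega$.
Hence $\omega(f,g)$ is the cofactor at $a$ of a function whose children are $f$, $g$ and constants, and fixing the first block blows up.

To finish (a), suppose that $\sigma$ is linear but not of Shannon type.
Some test $\rho$ involves two coordinates $z_a$ and $z_{a'}$.
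Each of the forms $z_a$, $z_{a'}$ and $z_a \xor z_{a'}$ can be written as $z\mapsto\rho(z \land M)$ for some $M \in \B^X$.
These three forms are linearly dependent, so one of them, $\lambda$, is not a test.
Take $f$ and $d$ from Lemma~\ref{lem:linear} with $\tau=\sigma$.
With the vector $M$ of $\lambda$, put $g(u,x)=M_{u_1}\land\dotsb\land M_{u_d}$.
This function has width at most $2$.
Since $\rho(0)=0$, induction on $d$ gives $\partial_\rho^{\,d}(f \land g)=\partial_\lambda^{\,d}f$.
So $f \land g$ is large.

Finally, if $\sigma$ is not self-dual, then $\pm R_{\bar\sigma} \neq \pm R_\sigma$.
By Theorem~\ref{thm:gap}, some family $f$ is small for $\sigma$ and large for $\bar\sigma$.
By~\eqref{eq:dual}, $\lnot f$ is large for $\sigma$.
\end{proof}

\subsection{Counting}
\begin{theorem}[Counting]\label{thm:count}
If $\sigma$ is conservative, then the number $\#f$ of inputs mapped to $1$ by a given $\sigma$-graph is computable in polynomial time.
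Otherwise computing it is \#P-hard under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
Let $W(y)=\abs{\sigma(y)}$.
We have $\#\sigma\langle g_1,\dotsc,g_m\rangle=\sum_x W(g_1(x),\dotsc,g_m(x))$.
If $\sigma$ is conservative, this equals $\sum_j \#(g_j \xor e_j)$, and one bottom-up pass suffices.

Suppose that $\sigma$ is not conservative, and regard $W$ as a real multilinear polynomial.
Its degree is at least $2$.
Otherwise, with $e=\sigma^{-1}(0)$, we would have $W(y \xor e)=\sum_j c_jy_j$ with all $c_j \geq 1$ and $\sum_j c_j \leq m$, which forces all $c_j=1$.
Restricting along a minimal monomial of degree at least $2$, as in Lemma~\ref{lem:gates}(a), turns $W$ into $\alpha+\beta s+\beta' t+\kappa st$ with $\kappa \neq 0$.
For $f,g \in \F_n$, the function whose children are $f$, $g$ and the corresponding constants has
\[
\alpha m^n+\beta\,\#f+\beta'\,\#g+\kappa\,\#(f \land g)
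\]
solutions.
Three counts thus determine $\#(f \land g)$.

Counting the zeros of a polynomial $P$ of degree $3$ over the two-element field is \#P-hard~\cite{EK}.
We can build in polynomial time a $\sigma$-graph for a function $f$ whose cofactor at some $u_0=(a,\dotsc,a)$ is $P$, up to a known negation.
If $\sigma$ is not affine, this is Proposition~\ref{prop:universal}.
If $\sigma$ is affine, it is not of Shannon type, so some gate $\sigma_a$ is a parity of at least two inputs up to negation.
A tree of logarithmic depth then adds up the monomials of $P$, whose graphs come from Lemma~\ref{lem:small}(a).
The function $g(u,x)=[u=u_0]$ has width at most $2$, and $\#(f \land g)$ gives the number of zeros of $P$.
\end{proof}

The Fredkin combinator thus gives a canonical data structure with polynomial-time equivalence and counting, in which every circuit is nevertheless a cofactor of a graph of polynomial size.

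\section{The Combinator As A Parameter}\label{sec:generic}
Two graphs for the same combinator are compared by merging identical nodes.
A universal structure must also compare graphs for different combinators.

\begin{theorem}[Equivalence Across Combinators]\label{thm:conp}
Let $\theta$ be the Toffoli combinator.
It is coNP-complete to decide whether an ROBDD and a $\theta$-graph with the same variable order represent the same function.
\end{theorem}
\begin{proof}
Both graphs can be evaluated in polynomial time, so the problem is in coNP.
Let $\varphi$ be a 3-CNF with $2^h$ clauses, $h \geq 1$.
We construct an array $Z$ of depth $2h-1$ whose entries are constants and clauses, such that the entries of $T_\theta Z$ are also constants and clauses, except for one entry equal to $\varphi$.
The idea is to compute $\varphi$ and then to erase the intermediate results, as in Bennett's reversible simulation~\cite{Bennett}.

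Name the elements of both $X$ and $J$ by the letters $\lc,\lp,\lqq,\lr$, in the order of the coordinates of $\theta$.
Call an array \emph{reachable} if it is $T_\theta Z$ for an array $Z$ of constants and clauses.
Every array of constants is reachable.
Let $C,P,Q,A$ be reachable arrays of depth $d$.
By~\eqref{eq:rec} and $\theta^{-1}=\theta$, the array $\langle C,P,Q,A\rangle$ of depth $d+1$ with the entries
\[
C_\pi \text{ at } \pi\lc, \qquad P_\pi \text{ at } \pi\lp, \qquad Q_\pi \text{ at } \pi\lqq, \qquad A_\pi \xor C_\pi P_\pi Q_\pi \text{ at } \pi\lr
\]
is reachable.
Its preimage is the juxtaposition of the four preimages.

A \emph{term of height $l$} is the formal conjunction of a dyadic interval of $2^l$ clauses.
A reachable array is \emph{tidy} if each entry is a constant or a term, and terms of height $l$ occur only at positions in $\lr^l\{\lp,\lqq,\lr\}^*$.

{\bf Step 1.} \emph{For each term $\psi$ of height $l$, there is a tidy array of depth $l$ with $\psi$ at position $\lr^l$, in which all other terms have height less than $l$.}
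This is clear for $l=0$.
Otherwise take $\langle C,P,Q,0\rangle$, where $P$ and $Q$ are the arrays for the two halves of $\psi$, and $C$ is the indicator of the position $\lr^{l-1}$.

{\bf Step 2.} \emph{Let $d \geq l$, and let terms of height $l$ be prescribed at some positions in $\lr^l\{\lp,\lqq,\lr\}^{d-l}$.
There is a tidy array of depth $d$ with these entries and with no term of greater height.}
For $d=l$, use Step 1 or the zero array.
For $d>l$, split the prescription according to the last letter, and combine the three resulting arrays as $\langle 0,P,Q,A\rangle$.

{\bf Step 3.} Start with the array $A$ that Step 1 gives for $\varphi$.
For $l=h-1,\dotsc,1$, we remove the terms of height $l$ as follows.
Let $C$ be the indicator of the positions of $A$ that hold such a term.
These positions lie in $\lr^{l-1}\{\lp,\lqq,\lr\}^*$.
By Step 2, there are tidy arrays $P$ and $Q$, of the same depth as $A$ and with terms of height at most $l-1$, that hold at each of these positions the two halves of the term in $A$.
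Replace $A$ by $\langle C,P,Q,A\rangle$.
Each term of height $l$ is added to itself and becomes $0$.
The other entries of $A$ are kept, the new terms have height less than $l$, and the array is still tidy.

The final array $A$ has depth $2h-1$, and all its entries are constants or clauses except for one occurrence of $\varphi$.
It has $4^{2h-1}$ entries, so $A$ and its preimage $Z$ are computed in polynomial time.
The function with cofactor array $Z$ has an ROBDD of polynomial size, obtained by reducing a complete tree with clauses at its leaves.
Next, replace $\varphi$ by $0$ in $A$.
By Lemma~\ref{lem:small}(a), we can build in polynomial time a $\theta$-graph whose descendants at depth $2h-1$ form this modified array.
Since $T_\theta$ is a bijection, the two graphs represent the same function if and only if $\varphi$ is unsatisfiable.
\end{proof}

\begin{definition}[Host]
A \emph{host} for a set $\Sigma$ of combinators on $k$ variables is a representation of Boolean functions with a polynomial-time equivalence test, into which $\sigma$-graphs can be translated in polynomial time for each $\sigma \in \Sigma$.
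It \emph{supports conditioning} if any set of variables can be replaced by constants in polynomial time.
\end{definition}

\begin{corollary}\label{cor:host}
Assume $\mathrm{P}\neq\mathrm{NP}$.
Then the Shannon and Toffoli combinators have no common host.
Moreover, $\Sigma$ has a host that supports conditioning if and only if all its members are affine.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:conp}.
If $\Sigma$ has a non-affine member, a host with conditioning decides whether a circuit is unsatisfiable: translate the graph of Proposition~\ref{prop:universal}, condition it, and compare the result with $0$.
Conversely, a node with an affine combinator is a decision tree on $k$ variables whose leaves are sums of children and constants.
This gives a polynomial-time translation into parity OBDDs, which support conditioning and equivalence in polynomial time~\cite{GM,Waack}.
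\end{proof}

\section{Related Work}
The closest work is that of Becker and Drechsler~\cite{BD}, who list the types on one variable.
For these types, exponential separations were proved in~\cite{BDW,BDT}.
The blow-up of conjunction and the hardness of counting for the Davio combinator are due to~\cite{BDW} and~\cite{WHDB}.
Theorems~\ref{thm:gap}, \ref{thm:ops} and~\ref{thm:count} are therefore known for $k=1$, where some of the separations even hold for all variable orders, and Lemma~\ref{lem:linear} is in the spirit of those results.
Linear expansions in several variables have been used in logic synthesis~\cite{SB}.
We know of no earlier classification for $k \geq 2$, and of no earlier lower bound for combinators that are nonlinear in the cofactors.

The rank bound was developed for general linear diagrams by Thathachar~\cite{Thathachar}.
That parity OBDDs subsume the Shannon and Davio types goes back to Gergov and Meinel~\cite{GM}, and the positive half of Corollary~\ref{cor:host} is their observation combined with Waack's algorithms~\cite{Waack}.
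The relation $xy=z$ was shown by Jukna to be hard for read-restricted branching programs~\cite{Jukna}.
Theorem~\ref{thm:mult} concerns a model that, by Theorem~\ref{thm:ops}(b) and Proposition~\ref{prop:universal}, does not admit restriction arguments of that kind.

A combinator is a reversible gate, and the affine and conservative classes are familiar from reversible computing~\cite{FT,AGS}.
So is the principle, used in Proposition~\ref{prop:universal}, that a nonlinear gate with constants can simulate circuits.
The classification of~\cite{AGS} concerns the maps that a gate generates under arbitrary wiring.
Here the wiring of $T_\sigma$ is fixed and the cost is the number of distinct descendants, which leads to a much finer equivalence.

Recent canonical structures obtain their gains from richer edge labels~\cite{XBDD,GLIMDD} or from a tree of variables~\cite{TDD,ATDD}, and keep a linear decomposition.
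Our results concern a different parameter.
Like the map of Darwiche and Marquis~\cite{DM}, they compare structures by size and by supported operations, here for an infinite family at once.

\section*{Conclusion}
Among pointwise Boolean combinators with a common variable order, there is no most expressive one: two inequivalent choices are always exponentially incomparable.
The operations do single out a choice, since Shannon's combinator is, up to equivalence, the only one with polynomial conjunction.
The generic structure proposed in~\cite{TG} exists for the affine combinators.
Unless $\mathrm{P}=\mathrm{NP}$, it cannot take in any other combinator and keep conditioning, and it cannot take in all of them and keep a polynomial-time equivalence test.
It remains open whether the separations for non-affine combinators survive a free choice of the variable order, and whether single output bits of multiplication are hard for mixed graphs.

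\begin{thebibliography}{99}

\bibitem{AGS}
{\sc S.~Aaronson, D.~Grier, and L.~Schaeffer}, {\em The classification of reversible bit operations}, in Innovations in Theoretical Computer Science, 2017.

\bibitem{BD}
{\sc B.~Becker and R.~Drechsler}, {\em How many decomposition types do we need?}, in European Design and Test Conference, 1995.

\bibitem{BDT}
{\sc B.~Becker, R.~Drechsler, and M.~Theobald}, {\em On the expressive power of OKFDDs}, Formal Methods in System Design, 11 (1997), pp.~5--21.

\bibitem{BDW}
{\sc B.~Becker, R.~Drechsler, and R.~Werchner}, {\em On the relation between BDDs and FDDs}, Information and Computation, 123 (1995), pp.~185--197.

\bibitem{Bennett}
{\sc C.~H. Bennett}, {\em Logical reversibility of computation}, IBM J. Res. Develop., 17 (1973), pp.~525--532.

\bibitem{Bryant}
{\sc R.~E. Bryant}, {\em Graph-based algorithms for Boolean function manipulation}, IEEE Trans. Comput., 35 (1986), pp.~677--691.

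\bibitem{TDD}
{\sc F.~Capelli, Y.~Choi, S.~Mengel, M.~Mu\~noz, and G.~Van~den Broeck}, {\em A canonical generalization of OBDD}, arXiv:2604.05537 (2026).

\bibitem{DM}
{\sc A.~Darwiche and P.~Marquis}, {\em A knowledge compilation map}, J. Artificial Intelligence Res., 17 (2002), pp.~229--264.

\bibitem{ATDD}
{\sc A.~de~Colnet and S.~Szeider}, {\em Factor rank: A canonical algebraic generalization of tree decision diagrams}, arXiv:2611.10842 (2026).

\bibitem{EK}
{\sc A.~Ehrenfeucht and M.~Karpinski}, {\em The computational complexity of (XOR, AND)-counting problems}, tech. rep., International Computer Science Institute, Berkeley, 1990.

\bibitem{FT}
{\sc E.~Fredkin and T.~Toffoli}, {\em Conservative logic}, Internat. J. Theoret. Phys., 21 (1982), pp.~219--253.

\bibitem{XBDD}
{\sc Y.~Gan, J.~Yu, S.~Ying, Y.~Li, and X.~Hong}, {\em XBDD: A highly optimized ROBDD with per-edge variable-flip maps}, arXiv:2609.36778 (2026).

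\bibitem{GM}
{\sc J.~Gergov and C.~Meinel}, {\em Mod-2-OBDDs: A data structure that generalizes EXOR-sum-of-products and ordered binary decision diagrams}, Formal Methods in System Design, 8 (1996), pp.~273--282.

\bibitem{Jukna}
{\sc S.~Jukna}, {\em The graph of integer multiplication is hard for read-$k$-times networks}, tech. rep., Universit\"at Trier, 1995.

\bibitem{Kebschull}
{\sc U.~Kebschull, E.~Schubert, and W.~Rosenstiel}, {\em Multilevel logic synthesis based on functional decision diagrams}, in European Conference on Design Automation, 1992, pp.~43--47.

\bibitem{Post}
{\sc E.~L. Post}, {\em The Two-Valued Iterative Systems of Mathematical Logic}, Princeton University Press, 1941.

\bibitem{GLIMDD}
{\sc A.-J. Quist, A.~de~Colnet, T.~Reps, and A.~Laarman}, {\em Generalized LIMDDs: Succinctness and canonicity for decision diagrams modulo a group}, arXiv:2609.35271 (2026).

\bibitem{SB}
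{\sc T.~Sasao and J.~T. Butler}, {\em A design method for look-up table type FPGA by pseudo-Kronecker expansion}, in International Symposium on Multiple-Valued Logic, 1994.

\bibitem{Thathachar}
{\sc J.~S. Thathachar}, {\em On the limitations of ordered representations of functions}, in Computer Aided Verification, 1998.

\bibitem{TG}
{\sc J.~Thibault and K.~Ghorbal}, {\em Ordered functional decision diagrams: A functional semantics for binary decision diagrams}, arXiv:2003.09340 (2020).

\bibitem{Waack}
{\sc S.~Waack}, {\em On the descriptive and algorithmic power of parity ordered binary decision diagrams}, Information and Computation, 166 (2001), pp.~61--70.

\bibitem{WHDB}
{\sc R.~Werchner, T.~Harich, R.~Drechsler, and B.~Becker}, {\em Satisfiability problems for OFDDs}, in Representations of Discrete Functions, T.~Sasao and M.~Fujita, eds., Kluwer, 1996.

\end{thebibliography}

\end{document}
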